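# Optimal block-oracle complexity for semi-relaxed optimal transport and convex finite sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-relaxed optimal transport (OT) couples $n$ columns through a penalty on $m$ row sums. The block-coordinate Frank-Wolfe algorithm accesses one column at a time through a linear minimization oracle, but it converges sublinearly. Cutting-plane methods reach high accuracy with $\tilde O(nm)$ oracle calls. We determine, up to logarithms, how many calls high accuracy requires when $n$ is large. For arbitrary convex column costs, we give a randomized algorithm with $\tilde O(n\sqrt m+\mathrm{poly}(m))$ calls, and we prove that every randomized algorithm needs $\tilde\Omega(n\sqrt m)$. The same bounds hold for minimizing a sum of $n$ Lipschitz convex functions of $m$ variables from component subgradients. For linear transport costs, a faster variant reaches inverse-polynomial accuracy with $O(n)+\mathrm{poly}(m,\log n)$ calls.

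## 1 Introduction

Optimal transport compares two distributions through the cheapest way of moving one onto the other [1]. Exact conservation of mass is too rigid for applications such as color transfer. The *semi-relaxed* formulation therefore keeps the $n$ column constraints and replaces the $m$ row constraints by a penalty of weight $1/\lambda$ [2]. Its feasible set is a product of $n$ blocks.

Fukunaga and Kasai [3] used this structure to apply the block-coordinate Frank-Wolfe (BCFW) algorithm [4]. They proved that $O(n/(\lambda\epsilon))$ single-column linear minimizations give accuracy $\epsilon$. Their bound for the full Frank-Wolfe algorithm amounts to the same number of column calls. Both bounds are very large for the values $\lambda\le10^{-7}$ used in their convergence experiments. This leaves a basic question: *how many column calls does high accuracy require, and how much can be saved by querying columns individually?*

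The question applies to any convex problem with many blocks and few coupling variables. The standard method runs a cutting-plane algorithm on the dual and uses $\tilde O(nm)$ block calls [5, 6]. To our knowledge, no better dependence on $m$ was known for general blocks at logarithmic cost in $1/\epsilon$, however large $n$ is. Our contributions are as follows.

- We minimize any sum of $n$ Lipschitz convex functions on $[0,1]^m$ with $\tilde O(n\sqrt m+\mathrm{poly}(m))$ component calls. No smoothness, strong convexity or explicit description is assumed.
- At the same cost, we compute a semi-relaxed plan for arbitrary convex column costs. All but $4m$ of its columns are single oracle answers.
- We prove a lower bound of $\tilde\Omega(n\sqrt m)$ for all randomized algorithms. The complexity is thus $\tilde\Theta(n\sqrt m)$ once $n$ exceeds a fixed polynomial in $m$ and the logarithms.
- For the linear costs of [3], we show that a constant number of calls per column gives inverse-polynomial accuracy in the same regime.

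Section 2 states the problem and reviews earlier work. Section 3 presents the algorithm and the matching bounds, and Section 4 treats linear costs. Complete proofs are in the supplementary sections.

## 2 Preliminary and related work

We write $\Delta_m$ for the probability simplex, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm. For a probability measure $\mu$, we write $\bar\mu$ for its mean, and $\mu(h)$ and $\mathrm{sd}_\mu(h)$ for the expectation and standard deviation of $h$. The 1-Wasserstein distance is $W_1$. A tilde hides powers of $\log(mn/(\lambda\epsilon))$. Every exponent $O(1)$ is an absolute constant.

### 2.1 Semi-relaxed optimal transport problem

Let $\mathbf a\in\Delta_m$, let $\mathbf b\in\Delta_n$ have positive entries, and let $\lambda,\epsilon\in(0,1]$. Column $j$ has a nonempty compact convex *menu* $P_j\subset\Delta_m\times[0,1]$. A point $(q,c)\in P_j$ is a distribution over rows together with its cost. The problem is
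$$
\min_{(q_j,c_j)\in P_j}\ \sum_{j=1}^n b_jc_j+\frac1{2\lambda}\Big\|\sum_{j=1}^n b_jq_j-\mathbf a\Big\|^2. \tag{1}
$$

With *linear costs*, $P_j=\{(q,\sum_iC_{ij}q_i):q\in\Delta_m\}$, this is the problem of [2, 3]. General menus cover weak transport costs [7] and constraints on individual columns. After rescaling, they also cover the structural SVM dual for which BCFW was introduced [4].

### 2.2 Block oracle and dual problem

A *block call* $(j,u)$ returns a minimizer of $c+\langle u,q\rangle$ over $P_j$. This is the BCFW subproblem. An algorithm must work for every valid choice of answers, and we count only calls.

Put $\psi_j(u)=\max_{(q,c)\in P_j}(-c-\langle u,q\rangle)$. The optimal value of (1) is $-\min D$, where
$$
D(u)=\frac\lambda2\|u\|^2+\langle\mathbf a,u\rangle+\sum_jb_j\psi_j(u). \tag{2}
$$
Each $\psi_j$ is convex and 1-Lipschitz, and a block call gives its value and a subgradient. Every optimal plan consists of valid answers at the minimizer $u^*$ and has row sums $\mathbf a+\lambda u^*$. In particular, $\|u^*\|_\infty\le1/\lambda$.

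### 2.3 Methods with block oracles

Dimension-free bounds for nonsmooth finite sums are polynomial in $1/\epsilon$ [8]. BCFW also underlies a recent two-stage method for separable problems [9].

At high accuracy, a method that sees only the whole sum needs $\tilde\Omega(m)$ evaluations of it [5]. Dong et al. [10] use $\tilde O(\sum_jm_j)$ calls when block $j$ involves $m_j$ variables, which is again $\tilde O(nm)$ here. For explicit linear programs, Lee and Sidford [11] need $\tilde O(\sqrt m)$ iterations. Simulated annealing [12] has $\tilde O(\sqrt m)$ stages, but each stage evaluates the whole sum polynomially many times.

Our algorithm builds on [12], on variance reduction [13], and on the reuse of sampling weights inside a small neighborhood by Carmon et al. [14]. Our lower bound combines their device of hiding a chain among many components with a form of the wall function of Bubeck et al. [15].

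For linear costs, a block call is a demand query in the sense of Nisan [16]; see also [17]. Those works concern $n=m$, whereas we consider $n\gg m$.

## 3 Block-coordinate annealing algorithm for semi-relaxed optimal transport

We first minimize $F=\sum_{j=1}^nf_j$ over $X=[0,1]^m$, where each $f_j:\mathbb R^m\to\mathbb R$ is convex and 1-Lipschitz. A call returns the value and a subgradient of one $f_j$. Let $F^*=\min_XF$.

### 3.1 Algorithm description

Simulated annealing repeatedly multiplies a measure by $e^{-\eta F}$. One cannot simply estimate $F$ from a few blocks, because a block may vanish on almost all of the mass and be very large on the rest. We therefore replace $\mu(F)$ by a potential that truncates such behavior.

For convex $f$, define
$$
f^{y,\theta}(x)=\sup\{A(x):A\text{ affine},\ A\le f,\ A(y)\ge\theta\}.
$$
This function is convex, and it equals $-\infty$ if $\theta>f(y)$. For $\theta<f(y)$, Lagrange duality gives
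$$
f^{y,\theta}(x)=\inf_{s\ge1}\Big\{sf\Big(y+\frac{x-y}s\Big)-(s-1)\theta\Big\}. \tag{3}
$$
If $f$ is $L$-Lipschitz, it suffices to take $s\le1+2L\|x-y\|/(f(y)-\theta)$. A one-dimensional convex search therefore evaluates (3) with logarithmically many calls.

For an integer $k\ge5$, set
$$
J_k(f;\mu,y,\theta)=\frac1k\mu(f^{y,\theta})+\Big(1-\frac1k\Big)\theta,\qquad U_k(f;\mu,y)=\sup_\theta J_k(f;\mu,y,\theta).
$$
Let $p=\lceil\log_2(n\sqrt m/\epsilon)\rceil+10$, and let $\omega_5,\dots,\omega_p$ be proportional to $2^k$ with sum one. The potential is
$$
\Xi(\mu)=\sum_{j=1}^n\sum_{k=5}^p\omega_kU_k(f_j;\mu,\bar\mu). \tag{4}
$$

The algorithm has two operations. A *sweep* makes polylogarithmically many calls to every block and computes sampling weights (Section A.2). A *step* uses these weights to sample $\tilde O(\mathrm{poly}(m))$ blocks and build a convex function $d$ approximating the gradient of $\Xi$ with respect to $\mu$ (Section A.3). The parameters $H$, $I$ and $L_0$ are fixed in Section A.4.

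**Algorithm 1** (block-coordinate annealing)

1. Let $\mu$ be uniform on $X$, and set $\Gamma=n\sqrt m$.
2. While $\Gamma>\epsilon/2$, run the following *phase*.
   - Set $\eta=16H/(I\Gamma)$ and perform a sweep.
   - Perform $I$ steps. In each, build $d$, estimate $\mathrm{sd}_\mu(d)$, and replace $\mu$ by the normalization of $e^{-\eta d}\mu$.
   - During these steps, sweep again whenever the estimates of $\eta\,\mathrm{sd}_\mu(d)$ since the last sweep sum to at least $L_0$.
   - Halve $\Gamma$.
3. Return an estimate of $\bar\mu$.

### 3.2 Theoretical results

#### 3.2.1 Convergence analysis

**Theorem 1.** *Let $\Lambda=\ln(4mn/\epsilon)$. With probability at least $0.9$, Algorithm 1 returns $y\in X$ with $F(y)\le F^*+\epsilon$ using at most*
$$
n\sqrt m\,\Lambda^{O(1)}+(m\Lambda)^{O(1)}
$$
*calls.*

The proof shows that the weights of a sweep remain valid until $\mu$ has moved a length $1/\mathrm{polylog}$, where a step has length about $\eta\,\mathrm{sd}_\mu(d)$. A relative-entropy argument halves the gap $\Gamma$ in total time $\sum\eta=\tilde O(m/\Gamma)$. Descent of $\Xi$ gives $\sum\eta\,\mathrm{sd}_\mu(d)^2=O(\Gamma)$. By Cauchy–Schwarz, a phase has length $\tilde O(\sqrt m)$. The full proof is in Section A.

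#### 3.2.2 Recovery of a sparse plan

**Theorem 2.** *Let $\Lambda=\ln(4mn/(\lambda\epsilon))$. With probability at least $2/3$, an $\epsilon$-optimal solution of (1) can be computed with $n\sqrt m\,\Lambda^{O(1)}+(m\Lambda)^{O(1)}$ block calls. All but at most $4m$ of its columns are single oracle answers.*

After a small random perturbation, only $O(m)$ columns are nearly tied at any price vector. Three calls per column identify them once (2) is solved. The full proof is in Section B.

#### 3.2.3 Lower bound on the complexity

**Theorem 3.** *There are absolute constants $C,c>0$ with the following property. Suppose $m\ge C\ln(2mn)$, $\lambda\le1/(nm^3)$ and $\epsilon\le\lambda/2$. Every randomized algorithm that solves all instances of (1) to accuracy $\epsilon$ with probability at least $2/3$ needs, in the worst case, at least*
$$
c\,n\sqrt{m/\ln(2mn)}
$$
*block calls. This holds even for uniform $\mathbf a$ and $\mathbf b$. The same bound holds for the problem of Theorem 1 at an accuracy $m^{-O(1)}$.*

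The instance contains about $\sqrt m$ constraints that can be discovered only in order, each hidden in a random column. The full proof is in Section C.

## 4 Fast variant for linear costs

The instance in Theorem 3 has nonlinear costs. This is necessary, because linear costs permit a faster method. It follows the sampling-and-pruning approach used by Tokuyama and Nakano [18] for assignment problems with few rows.

**Theorem 4.** *Let $n\ge2$, and let $\Lambda$ be as in Theorem 2. For linear costs and arbitrary $\mathbf a,\mathbf b$, an $\epsilon$-optimal solution of (1) can be computed with probability at least $2/3$ using*
$$
O\Big(n\Big(1+\frac{\log(1/(\lambda\epsilon))}{\log n}\Big)\Big)+(m\Lambda)^{O(1)}
$$
*block calls.*

Each pass solves a sampled problem. It then uses two calls per column to fix all but an $n^{-1/4}$ fraction of the undecided mass. The full proof is in Section D.

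## 5 Conclusion

When there are many columns, the high-accuracy block-oracle complexity of semi-relaxed OT is $\tilde\Theta(n\sqrt m)$ for convex costs and nearly linear in $n$ for linear costs. The first bound also characterizes general nonsmooth convex finite sums in this regime.

These are oracle bounds, and we do not claim that Algorithm 1 is practical. Its additive polynomial has a large exponent, so the results give no improvement when $n$ is comparable to $m$.

# Supplementary

Sections A–D prove Theorems 1–4, respectively.

## A Proof of Theorem 1

Put $M=2m\Lambda$. We use two small parameters $\delta,\gamma=M^{-O(1)}$, chosen in Section A.4.

### A.1 Preliminary facts

We use the following results about a log-concave measure $\mu$ on $\mathbb R^m$ with covariance $\Sigma$.

- **(F1)** The centered $L^1$, $L^2$ and $L^4$ norms of an affine function agree up to absolute constants. If $\Sigma\preceq4\,\mathrm{Id}$, then $\mu(e^{c\|x-\bar\mu\|/\sqrt m})\le2$ for an absolute $c>0$ [19].
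- **(F2)** If $\Sigma\preceq4\,\mathrm{Id}$, the Poincaré constant is $O(\log 2m)$ [20]. A 1-Lipschitz function thus has standard deviation $O(\sqrt{\log2m})$. By tensorization and [21], its mean over $S$ samples has error above $t$ with probability at most $3\exp(-ct\sqrt{S/\log2m})$.
- **(F3)** For a density proportional to $e^{-V}$ on $\mathbb R$, with $V$ convex, $\mathbb EV\le\inf V+1$ [22].
- **(F4)** If $\Psi$ is convex and $L$-Lipschitz on $X$, one can sample from $e^{-\Psi}$ within total variation $\xi$ using $\mathrm{poly}(m,\log((L+2)/\xi))$ evaluations of $\Psi$, each to polynomially many bits [23].

We treat samples as exact and add the total variation errors to the failure probability.

**Lemma A.1.** *Let $f$ be convex, and let $\mu,\nu$ be probability measures on $X$.*

*(a) For affine $\ell$, $U_k(f+\ell;\mu,\bar\mu)=U_k(f;\mu,\bar\mu)+\ell(\bar\mu)$.*

*(b) $f(\bar\mu)\le U_k(f;\mu,\bar\mu)\le\mu(f)$. Hence $F^*\le F(\bar\mu)\le\Xi(\mu)\le\mu(F)$.*

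*(c) If $0\le\alpha<1$ and $(\mu',y',\theta')=(1-\alpha)(\mu,y,\theta)+\alpha(\nu,\bar\nu,\nu(f))$, then*
$$
J_k(f;\mu',y',\theta')\le(1-\alpha)J_k(f;\mu,y,\theta)+\alpha\,\nu(f).
$$

*Proof.* For (a), add $\ell$ to every minorant and $\ell(\bar\mu)$ to $\theta$.

For the lower bound in (b), take $\theta=f(\bar\mu)$ and a tangent at $\bar\mu$. For the upper bound, use $f^{\bar\mu,\theta}\le f$ and $\theta\le f(\bar\mu)\le\mu(f)$.

For (c), let $A\le f$ satisfy $A(y')\ge\theta'$. Since $A(\bar\nu)\le\nu(f)$, we get $A(y)\ge\theta$. Thus $f^{y',\theta'}\le\min(f^{y,\theta},f)$. Use the first bound under $\mu$ and the second under $\nu$. ∎

### A.2 The sweep

A sweep at a log-concave measure $\mu_0$ first draws $(M/(\delta\gamma))^{O(1)}$ samples. By (F1), with probability $1-\gamma$ these give a point $y_0\in X$ and a Euclidean norm $|\cdot|$ in which
$$
|y_0-\bar\mu_0|\le\delta,\qquad \tfrac12\mathrm{Id}\preceq\mathrm{Cov}(\mu_0)\preceq2\,\mathrm{Id}.
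$$
Until the next sweep, coordinates, gradients, Lipschitz constants and $W_1$ refer to this norm.

Query each block at $y_0$ to obtain a tangent $\ell_j$. Put $\ell=\sum_j\ell_j$ and $\phi_j=f_j-\ell_j$. Then $\phi_j\ge0$ and $\phi_j(y_0)=0$.

Fix $j$ and omit it from the notation. For $\beta>0$, let
$$
h_\beta=\phi^{y_0,-\beta},\qquad \kappa(\beta)=\mu_0(h_\beta)/\beta.
$$
Since zero is a minorant, $0\le h_\beta\le\phi$. Multiplying a minorant by a number in $[0,1]$ gives a minorant, so $\kappa$ is nonincreasing. Also $\kappa(\beta)\le1$ for $\beta\ge2\sqrt m$.

If $A\le\phi$ and $A(y_0)\ge-\beta$, then
$$
h_\beta\ge A_+\ge(A-\mu_0(A))_+-\beta-\delta|\nabla A|.
$$
Taking expectations and using (F1) gives, for an absolute constant $C_1$,
$$
|\nabla A|\le C_1(\kappa(\beta)+1)\beta. \tag{A.1}
$$
The same bound therefore holds for the Lipschitz constant of $h_\beta$.

**Lemma A.2.** *With $\Lambda^{O(1)}$ calls per block and failure probability $\gamma$, one can compute $B_{jk}\in[\epsilon/n,4\sqrt m]$ for all $j$ and $5\le k\le p$ such that*
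$$
\kappa_j(B_{jk})\le k-3,\qquad\text{and either }B_{jk}=\epsilon/n\text{ or }\kappa_j(B_{jk}/2)\ge k-4.
$$

*Proof.* Use the $O(\Lambda)$ values $\beta=2^i\epsilon/n$, up to the first one that is at least $2\sqrt m$. By (A.1) and (F2), $\Lambda^{O(1)}$ fresh samples estimate all $\kappa_j(\beta)$ simultaneously within $(\kappa_j(\beta)+1)/(4p)$. By (3), each evaluation takes $O(\Lambda)$ calls. Let $B_{jk}$ be the smallest grid value whose estimate is at most $k-3.5$. ∎

Put $\sigma=1/(128p)$ and $r=\sigma/(C_1p)$. Call $(\mu,y)$ *near* if $W_1(\mu,\mu_0)\le r$ and $|y-y_0|\le r$. The next lemma shows that a sweep remains valid for all near pairs.

**Lemma A.3.** *Let $(\mu,y)$ be near, and write $B=B_{jk}$, $\phi=\phi_j$ and $J(\theta)=J_k(\phi;\mu,y,\theta)$.*

*(a) $\phi(y)\le\sigma B$ and $0\le\sup J\le B$. For $\theta\le-B$, we have $J(\theta)\le\theta/k$.*

*(b) For $\theta\le\phi(y)$, the function $\phi^{y,\theta}$ is $2C_1p(2B-\theta)$-Lipschitz.*

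*(c) For $\theta\le\phi(y)$, any $y'$, and $e=2C_1p|y-y'|$,*
$$
J_k\big(\phi;\mu,y',\theta-e(2B-\theta)\big)\ge J(\theta)-e(2B-\theta).
$$
*In particular, $U_k(\phi;\mu,y)$ is $O(pB)$-Lipschitz in $y$ among near pairs.*

*Proof.* For $A\le\phi$, let $\beta_A=\max(B,-A(y_0))$. Since $\kappa(\beta_A)\le k-3$, (A.1) gives $|\nabla A|\le C_1p\beta_A$. Hence $A(y)\le A(y_0)+\sigma\beta_A$. This is at most $\sigma B$ if $\beta_A=B$, and at most $-(1-\sigma)\beta_A$ otherwise. It follows that $\phi(y)\le\sigma B$.

If $A(y)\ge\theta$, the same bounds give
$$
\beta_A\le\beta:=\max\big(B,-\theta/(1-\sigma)\big)\le2(2B-\theta).
$$
This proves (b). It also gives $A(y')\ge\theta-e(2B-\theta)$, which proves the inequality in (c).

Moreover, $\phi^{y,\theta}\le h_\beta$, and nearness gives $\mu(h_\beta)\le(k-3+\sigma)\beta$. If $\beta=B$, then $J(\theta)\le B$. Otherwise $\theta<0$ and
$$
kJ(\theta)\le|\theta|\Big(\frac{k-3+\sigma}{1-\sigma}-(k-1)\Big)\le\theta.
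$$
Finally, $J(0)\ge0$ because zero is a minorant. This proves (a). The supremum defining $U_k$ may thus be restricted to $|\theta|\le B$, which gives the Lipschitz claim. ∎

**Lemma A.4.** *The total weight $W=\sum_{j,k}\omega_kB_{jk}$ satisfies*
$$
W+|\nabla\ell|\le O(p^2)\big(\Xi(\mu_0)-F^*+\epsilon\big).
$$

*Proof.* Put $Q=\sum_{j,k}\omega_kU_k(\phi_j;\mu_0,\bar\mu_0)\ge0$, so that $\Xi(\mu_0)=\ell(\bar\mu_0)+Q$.

For $k\ge9$, Lemma A.2 and the choice $\theta=-B_{jk}/2$ give
$$
B_{jk}\le\epsilon/n+2p\,U_{k-4}(\phi_j;\mu_0,y_0).
$$
For $k\le8$, the choice of $p$ gives $\omega_kB_{jk}\le\epsilon/n$. Since $\omega_k=16\omega_{k-4}$, Lemma A.3(c) yields $W\le5\epsilon+32p(Q+O(p\delta)W)$. Hence $W\le10\epsilon+64pQ$.

By (F1), $X$ contains a ball of absolute constant radius about $\bar\mu_0$. Taking $C_1$ large, it contains the ball of radius $r/2$. On that ball, Lemma A.3(a) gives $\ell=F-\sum_j\phi_j\ge F^*-\sigma W$. Therefore
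$$
Q+\frac r2|\nabla\ell|\le\Xi(\mu_0)-F^*+\sigma W\le\Xi(\mu_0)-F^*+\epsilon+\frac Q2.
$$
This bounds $Q$ and $|\nabla\ell|$, and hence $W$. ∎

### A.3 The step

Assume that $\Gamma\ge\epsilon/2$ and that $\Xi(\mu_0)\le F^*+2\Gamma$ at the last sweep. Then $W+|\nabla\ell|=O(p^2\Gamma)$. Call $\mu$ *close* if it is log-concave, $W_1(\mu,\mu_0)\le r/4$ and $\mathrm{Cov}(\mu)\preceq4\,\mathrm{Id}$.

We smooth $\Xi$ first in $\theta$ and then in $y$. With $\tau=\delta B_{jk}$, put
$$
S_{jk}(\mu,y)=\tau\ln\Big(\frac1\tau\int e^{J_k(\phi_j;\mu,y,\theta)/\tau}\,d\theta\Big).
$$
Let $\mathbb E_\theta$ refer to the density proportional to the integrand. This density is log-concave, because $J_k$ is concave in $\theta$.

For $s\ge0$ we have $J(\theta-s)\ge J(\theta)-s$, so the integral is at least $\tau e^{U_k/\tau}$. For near pairs, Lemma A.3(a) then shows that the density is at most $1/\tau$ everywhere, and at most $e^{\theta/(k\tau)}/\tau$ for $\theta\le-B_{jk}$. It also gives
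$$
U_k\le S_{jk}\le U_k+\tau\ln(2/\delta+k)\le2B_{jk},\qquad \mathbb E_\theta\theta^2=O(B_{jk}^2). \tag{A.2}
$$
The substitution in Lemma A.3(c) has Jacobian $1+e\ge1$. Jensen's inequality therefore gives $S_{jk}(\mu,y')\ge S_{jk}(\mu,y)-e\,\mathbb E_\theta(2B_{jk}-\theta)$. Thus $S_{jk}$ is also $O(pB_{jk})$-Lipschitz in $y$.

Let $\zeta$ have density $\pi\propto\prod_i(1-\zeta_i^2)_+^3$. The first two derivatives of $\pi$ have $L^1$ norm $M^{O(1)}$, and $\mathbb E|\nabla\ln\pi(\zeta)|^2=O(m)$. For close $\mu$ and $y=\bar\mu+\delta\zeta$, the pair $(\mu,y)$ is near. Define
$$
\tilde\Xi(\mu)=\ell(\bar\mu)+\sum_{j,k}\omega_k\mathbb E_\zeta S_{jk}(\mu,y).
$$
Write the expectation as an integral over $y$ and differentiate. The first variation of $\tilde\Xi$ is the convex function
$$
G_\mu(x)=\ell(x)+\sum_{j,k}\omega_k\,\mathbb E_\zeta\mathbb E_\theta\Big[\frac1k\phi_j^{y,\theta}(x)-\frac1\delta S_{jk}(\mu,y)\langle\nabla\ln\pi(\zeta),x\rangle\Big]. \tag{A.3}
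$$

**Lemma A.5.** *Let $\mu$ be close.*

*(a) $|\tilde\Xi(\mu)-\Xi(\mu)|\le\sqrt\delta\,M^{O(1)}\Gamma$.*

*(b) For every probability measure $\nu$ on $X$,*
$$
\nu(G_\mu)-\mu(G_\mu)\le\nu(F)-\Xi(\mu)+\delta M^{O(1)}\Gamma.
$$

*(c) Let $d$ be $K\Gamma$-Lipschitz, and suppose $\mu_s\propto e^{-sd}\mu$ is close for $0\le s\le\eta$. Then*
$$
\tilde\Xi(\mu_\eta)\le\tilde\Xi(\mu)-\eta\,\mathrm{Cov}_\mu(d,G_\mu)+\eta^2K^2(M/\delta)^{O(1)}\Gamma^3.
$$

*Proof.* Part (a) follows from (A.2), Lemma A.3(c) and the bound on $W$.

For (b), let $\mu_\alpha=(1-\alpha)\mu+\alpha\nu$ and $y_\alpha=(1-\alpha)y+\alpha\bar\nu$. Lemma A.1(c) and a change of variables give
$$
S_{jk}(\mu_\alpha,y_\alpha)\le\alpha\nu(\phi_j)+\tau\ln\Big(\frac{1-\alpha}\tau\int e^{(1-\alpha)J(\theta)/\tau}d\theta\Big).
$$
Equality holds at $\alpha=0$. By (F3), the derivative of the right side there is
$$
\nu(\phi_j)-\tau-\mathbb E_\theta J\le\nu(\phi_j)-U_k(\phi_j;\mu,y).
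$$
The point $\bar\mu_\alpha+\delta\zeta$ used in $\tilde\Xi(\mu_\alpha)$ is within $\alpha\delta\sqrt m$ of $y_\alpha$, and $y$ is within $\delta\sqrt m$ of $\bar\mu$. The Lipschitz bounds for $S_{jk}$ and $U_k$ therefore give
$$
\frac{d}{d\alpha}\tilde\Xi(\mu_\alpha)\Big|_{0^+}\le\nu(F)-\Xi(\mu)+O(\delta\sqrt m\,pW).
$$
The left side equals $\nu(G_\mu)-\mu(G_\mu)$.

For (c), the first derivative at $s=0$ is $-\mathrm{Cov}_\mu(d,G_\mu)$. For Lipschitz $h$ and $i=1,2$, the $i$-th derivative of $\mu_s(h)$ is a centered moment, so (F1) bounds it by $M^{O(1)}(K\Gamma)^i\mathrm{Lip}(h)$. Apply this to the coordinates and to $\phi_j^{y,\theta}$. For fixed $y$,
$$
\partial_sS_{jk}=\mathbb E_\theta\partial_sJ,\qquad \partial_s^2S_{jk}=\mathbb E_\theta\partial_s^2J+\tau^{-1}\mathrm{Var}_\theta(\partial_sJ).
$$
By Lemma A.3(b) and (A.2), the $i$-th derivative of $S_{jk}$ is at most $(M/\delta)^{O(1)}(K\Gamma)^iB_{jk}$. All remaining dependence on $s$ is through $\ell(\bar\mu_s)$ and the translate of $\pi$. The second derivative of $\tilde\Xi(\mu_s)$ is thus at most $(M/\delta)^{O(1)}(K\Gamma)^2(W+|\nabla\ell|)$, and Taylor's theorem applies. ∎

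**Lemma A.6.** *Let $\mu$ be close. With $(M/(\delta\gamma))^{O(1)}$ samples and calls, one can build a convex function $d$, consisting of an explicit affine function and a nonnegative combination of that many functions $\phi_j^{y,\theta}$, with the following properties.*

*(a) After adding a constant to $d$, $\mathbb E|d(x)-G_\mu(x)|^2\le\gamma^3\Gamma^2|x-y_0|^2$ for all $x$.*

*(b) With probability at least $1-\gamma$, $d$ is $K\Gamma$-Lipschitz, where $K=(M/\delta)^{O(1)}$ does not depend on $\gamma$.*

*Proof.* Draw $(j,k)$ with probability $\omega_kB_{jk}/W$, and then draw $\zeta$ and $\theta$. Take $\ell$ plus $W/B_{jk}$ times the bracket in (A.3). This random convex function has mean $G_\mu$. By Lemma A.3(b) and (A.2), its Lipschitz constant has second moment at most $(M/\delta)^{O(1)}\Gamma^2$.

To implement the draw, fix a small tolerance $\xi$ and replace $\bar\mu$ by an estimate within $\xi$. By the derivative bounds for $\pi$, this changes the mean by a function with Lipschitz constant at most $\xi(M/\delta)^{O(1)}\Gamma$.

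The density of $\theta$ is unimodal, is at most $1/\tau$, and has the exponential tail shown above. It is therefore within $O(\xi)$ in $L^1$ of its step approximation with mesh $\xi\tau$ on
$$
[-B_{jk}\ln(1/\xi),\ \phi_j(y)-\xi\tau].
$$
By Lemma A.3(b), $(M/(\delta\xi))^{O(1)}$ samples estimate $J$ at all grid points within $\xi\tau$, with failure probability $\xi$. This gives the law of $\theta$ within total variation $O(\xi)$, and $S_{jk}$ within $O(\xi\tau)$. Clip the latter estimate to $[0,2B_{jk}]$.

The implemented draw keeps the second-moment bound. Its bias has Lipschitz constant at most $\sqrt\xi(M/\delta)^{O(1)}\Gamma$. Let $d$ be the average of $N$ independent draws, shifted to agree with $G_\mu$ at $y_0$. For large enough $N,1/\xi=(M/(\delta\gamma))^{O(1)}$, the bias and variance bounds give (a), and Chebyshev's inequality gives (b). ∎

### A.4 Counting the sweeps

Let $\nu$ be uniform on a subcube of $X$ that contains a minimizer and has side $\epsilon/(1000\Lambda n\sqrt m)$. Then $\nu(F)\le F^*+\epsilon/(1000\Lambda)$. Its relative entropy from the initial measure is
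$$
H=m\ln(1000\Lambda n\sqrt m/\epsilon)=O(m\Lambda).
$$
Set $L_0=r/(C_2\sqrt\Lambda)$ for a large absolute constant $C_2$, and set $R=\lceil16\sqrt H/L_0\rceil$. Choose $1/\delta$, then $I$, then $1/\gamma$ as sufficiently large fixed powers of $M$. There are at most $2\Lambda$ phases, and each has total time $T=I\eta=16H/\Gamma$.

We prove the following by induction, outside the failure events of the estimates:

- each phase starts with $\Xi\le F^*+\Gamma$ and keeps $\Xi\le F^*+2\Gamma$;
- each phase has at most $R$ sweeps;
- the measure is always close;
- $\mathrm{KL}(\nu\|\mu)\le2H$.

The initial bound on $\Xi$ is Lemma A.1(b).

**Accuracy of a step.** The entropy inequality $\nu(g)\le\mathrm{KL}(\nu\|\mu)+\ln\mu(e^g)$ and (F1) give $\nu(|x-y_0|)\le M^{O(1)}$. By Lemma A.6 and Markov's inequality, with probability $1-O(\gamma)$ the function $d$ is $K\Gamma$-Lipschitz and
$$
\|d-G_\mu\|_{L^2(\mu)}+\|d-G_\mu\|_{L^1(\nu)}\le\gamma M^{O(1)}\Gamma. \tag{A.4}
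$$
With polynomially many further samples, we estimate $v=\mathrm{sd}_\mu(d)$ within $\gamma\Gamma$.

**Closeness.** All measures are log-concave, since every $d$ is convex. Along a step,
$$
\Big|\frac d{ds}\mu_s(h)\Big|\le\mathrm{sd}_{\mu_s}(h)\,\mathrm{sd}_{\mu_s}(d).
$$
Define the length of the step as $\int_0^\eta\mathrm{sd}_{\mu_s}(d)\,ds$. While the measure is close, $|\frac d{ds}\mathrm{Var}_{\mu_s}(d)|\le M^{O(1)}(K\Gamma)^3$. By the choice of $I$ and $\gamma$, each step has length at most $L_0/4$, and the errors in the estimated lengths total at most $L_0/4$ per phase. The length between sweeps is therefore at most $2L_0$.

By (F1), the variance of a linear function changes at relative rate $O(1)$ per unit length, so it stays within a factor $3/2$ of its value at the sweep. By (F2), the mean of a 1-Lipschitz function changes by $O(\sqrt\Lambda L_0)<r/4$. By continuity, the measure remains close.

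**Descent.** Use Lemma A.5(c), (A.4), and
$$
\mathrm{Cov}_\mu(d,G_\mu)\ge\tfrac12v^2-\tfrac12\mathrm{Var}_\mu(d-G_\mu).
$$
They show that a step changes $\tilde\Xi$ by at most $-\eta v^2/2+\Gamma/(8I)$. By Lemma A.5(a) and the choice of $\delta$, we have $|\tilde\Xi-\Xi|\le\Gamma/(16R)$.

Consequently, over any stretch of a phase that uses at most $R$ sweeps,
$$
\Xi(\text{end})-\Xi(\text{start})\le-\frac12\sum_i\eta v_i^2+\frac\Gamma4. \tag{A.5}
$$
This keeps $\Xi\le F^*+2\Gamma$. Since $\Xi\ge F^*$, it also gives $\sum_i\eta v_i^2\le3\Gamma$ from the start of the phase. Hence
$$
\sum_i\eta v_i\le\sqrt{3\Gamma T}<7\sqrt H.
$$
Each additional sweep is triggered by steps with $\sum\eta v_i\ge L_0/2$. There are thus at most $14\sqrt H/L_0<R$ additional sweeps.

**Progress.** A step changes $\mathrm{KL}(\nu\|\mu)$ by
$$
\eta\nu(d)+\ln\mu(e^{-\eta d})\le\eta\big(\nu(d)-\mu(d)\big)+\eta^2M^{O(1)}(K\Gamma)^2.
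$$
By (A.4), Lemma A.5(b) and the parameter choices, this is at most
$$
\eta\Big(F^*-\Xi(\mu)+\frac\Gamma{250\Lambda}\Big). \tag{A.6}
$$
The total increase over all phases is at most $2\Lambda\cdot16H/(250\Lambda)<H$. Hence the relative entropy stays below $2H$.

If $\Xi\ge F^*+\Gamma/4$ at every step of a phase, then (A.6) lowers the relative entropy by more than $2H$, which is impossible. So $\Xi<F^*+\Gamma/4$ at some step. By (A.5), the phase ends with $\Xi\le F^*+\Gamma/2$. This closes the induction.

**Output and cost.** At termination, $F(\bar\mu)\le\Xi(\mu)\le F^*+\epsilon/2$. Return the point $y_0$ of one last sweep. By Lemma A.4,
$$
F(y_0)=\ell(y_0)\le F(\bar\mu)+\delta|\nabla\ell|\le F^*+\epsilon.
$$

There are $O(\Lambda R)=\sqrt m\,\Lambda^{O(1)}$ sweeps. Apart from drawing samples, each makes $n\Lambda^{O(1)}$ calls.

The negative log-density is always an explicit affine function plus $M^{O(1)}$ stored functions of the form (3). Its Lipschitz constant in the original norm is at most $\exp(M^{O(1)})$, because the norm changes by a bounded factor per sweep and $B_{jk}\ge\epsilon/n$. By (F4), all sampling and all steps together take $M^{O(1)}$ calls. Finally, the choice of $\gamma$ makes the total failure probability less than $0.1$. ∎

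## B Proof of Theorem 2

Draw independent $\xi_j\sim N(0,\sigma^2\mathrm{Id})$ with $\sigma=\epsilon/(40\sqrt{mn})$, and add $\langle\xi_j,q\rangle$ to the cost of column $j$. With probability at least $0.99$, all $\|\xi_j\|\le\epsilon/4$. It then suffices to solve the perturbed problem to accuracy $\epsilon/2$. Its dual blocks are $\tilde\psi_j(u)=\psi_j(u+\xi_j)$, so its oracle is available. Fix an optimal plan $(q_j^*,c_j^*)$ and the optimal price $u^*$ of this problem.

Let $\rho=(\lambda\epsilon/(2mn))^{C}$ for a large constant $C$. The minimizer lies in $[-1/\lambda,1/\lambda]^m$. Extend the known quadratic term of (2) from this cube to a Lipschitz convex function, and treat it as one more block. After rescaling, Theorem 1 and strong convexity give $\hat u$ in the cube with $\|\hat u-u^*\|\le\rho^{3/2}$, at the stated cost.

Draw a uniform unit vector $\zeta$, and define
$$
\Delta_j(u)=\tilde\psi_j(u+\rho\zeta)+\tilde\psi_j(u-\rho\zeta)-2\tilde\psi_j(u)\ge0.
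$$
Using three calls, *flag* column $j$ if $\Delta_j(\hat u)>\rho^{3/2}$.

**Few columns are flagged.** The Gaussian smoothing of a 1-Lipschitz function has second directional derivatives at most $1/\sigma$. For fixed $u$ and $\zeta$, we therefore have $\mathbb E\Delta_j(u)\le\rho^2/\sigma$. The events $\Delta_j(u)>\rho^{3/2}/2$ are independent, and each has probability at most $2\sqrt\rho/\sigma$.

Take a $\rho^{3/2}/8$-net of the cube. The probability that $4m$ such events hold at some net point is at most
$$
\Big(\frac{O(\sqrt m)}{\lambda\rho^{3/2}}\Big)^m\Big(\frac{2n\sqrt\rho}\sigma\Big)^{4m}\le0.01.
$$
Since $\Delta_j$ is 4-Lipschitz, fewer than $4m$ columns are flagged outside this event.

**Unflagged columns can be fixed.** Let $(\hat q_j,\hat c_j)$ be the answer at $\hat u$. The subgradient inequalities at $\hat u$ and $u^*$, with either sign of $\zeta$, give
$$
\Delta_j(\hat u)\ge\rho|\langle\hat q_j-q_j^*,\zeta\rangle|-2\|\hat u-u^*\|.
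$$
For a fixed nonzero $w$, $\Pr(|\langle w,\zeta\rangle|\le t\|w\|)\le t\sqrt m$. We obtain the answers at $\hat u$ before drawing $\zeta$. Hence, with probability at least $0.99$, every unflagged column satisfies
$$
\|\hat q_j-q_j^*\|\le300n\sqrt{m\rho}.
$$
Optimality of the answer also gives $\hat c_j-c_j^*\le\|\hat u\|\,\|\hat q_j-q_j^*\|$. For large $C$, fixing all unflagged columns at their answers raises the optimum by at most $\epsilon/4$.

**The remaining problem.** At most $4m$ columns remain. Run a deterministic cutting-plane method [6] on their dual until it returns a queried point guaranteed to be $\epsilon/4$-optimal. This takes $(m\Lambda)^{O(1)}$ calls.

Replace each remaining menu by the convex hull of its answers. The same run is valid for this restricted instance, and the two duals agree at the returned point. Their optimal values thus differ by at most $\epsilon/4$. The restricted instance is explicit, so solving it needs no further calls. ∎

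## C Proof of Theorem 3

**The functions.** Let $d=m-1$ and $\chi^2=C_3\ln(2mn)/d$, where $C_3$ is a large constant. Put $N=\lfloor1/(3\chi)\rfloor$ and $s=1/(4N)$. The hypothesis on $m$ gives $N\ge1$, and the choice of $C_3$ gives $12N^2<m$.

Draw uniformly random orthonormal vectors $v_1,\dots,v_N\in\mathbb R^d$ and independent uniform indices $j_1,\dots,j_N\in[n]$. Write $x_t=\langle v_t,x\rangle$ and $x_0=1$. Define
$$
w_t(x)=\max\{\langle y,x\rangle:\|y\|\le1,\ |\langle v_i,y\rangle|\le\chi\text{ for }i\le t\},\qquad w=w_N,
$$
$$
g_j(x)=\max\Big\{0,\ 2\chi w(x)-s,\ \max_{t:\,j_t=j}(x_{t-1}-x_t-s)\Big\}.
$$
Call $x_{t-1}-x_t-s$ the *$t$-th link*. Each $g_j$ is convex and 2-Lipschitz. At $x^\circ=\sum_tv_t$, we have $w(x^\circ)\le\chi N$ and $2\chi^2N\le s$. Thus every $g_j$ vanishes at $x^\circ$.

**Claim.** *An algorithm with at most $nN/10$ calls finds $x$ with $\max_jg_j(x)<1/(4N)$ with probability less than $2/3$.*

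Consider an idealized run with stages $t=0,1,\dots,N$. Stage $t<N$ ends at its first query to block $j_{t+1}$. Earlier queries of that stage are answered with $w_t$ in place of $w$ and with only the links $1,\dots,t$. The query that ends the stage is answered in the same way, with link $t+1$ added.

Let $x$ be a query or the output in stage $t$. Let $z$ be its projection onto the orthogonal complement of $v_1,\dots,v_t$, and let $y$ attain $w_t(x)$. Given the algorithm's coins, the indices and $v_1,\dots,v_t$, these vectors are fixed. Each later $v_i$ is then uniform on the sphere of a subspace of dimension at least $d/2$. Spherical concentration and a union bound show that, with probability at least $0.99$, all queries and the output satisfy
$$
|\langle v_i,y\rangle|\le\chi,\qquad|\langle v_i,z\rangle|\le\chi\|z\|\qquad(i>t).
$$

On this event, $w(x)=w_t(x)\ge\|z\|$, and $y$ attains $w(x)$. Hence $|x_i|\le\chi w(x)$ for $i>t$. Every link with index at least $t+2$ is therefore at most $2\chi w(x)-s$. So all idealized answers are valid answers for the functions $g_j$.

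Suppose the output $x$ is produced before stage $N$, and let $g=\max_jg_j(x)$. Then $x_N\le\chi w(x)\le s+g$, while summing the links gives $1-x_N\le N(s+g)$. Hence
$$
g\ge\frac1{N+1}-s\ge\frac1{4N}.
$$

In the idealized run, the transcript does not depend on $j_{t+1}$ until stage $t$ ends. Let $Y_t$ be the length of that stage truncated at $n$, with $Y_t=n$ if the stage is not completed. Then $\mathbb EY_t\ge n/2$. Markov's inequality applied to $\sum_t(n-Y_t)$ gives
$$
\Pr\Big(\sum_tY_t\le nN/10\Big)\le\frac59.
$$
Since $5/9+0.01<2/3$, the claim follows. Rescaling the cube $[-\sqrt N,\sqrt N]^d$ gives the statement about finite sums.

**The transport instance.** Write $g_j(x)=\max_{(\xi,\kappa)\in K_j}(\langle\xi,x\rangle-\kappa)$, where $K_j$ is the convex hull of the affine pieces above. Then $\|\xi\|\le2$ and $|\kappa|\le1$ on $K_j$.

Let $Q$ be a linear isometry from $\mathbb R^d$ onto the vectors in $\mathbb R^m$ with zero sum. Take uniform $\mathbf a$ and $\mathbf b$, and set
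$$
P_j=\Big\{\Big(\mathbf a-\frac{Q\xi}{2m},\ \frac{1+\kappa}2\Big):(\xi,\kappa)\in K_j\Big\}\subset\Delta_m\times[0,1].
$$
A block call at $u$ returns an active piece of $g_j$ at $x=Q^\top u/m$, and
$$
D(u)=\frac\lambda2\|u\|^2-\frac12+\frac1{2n}\sum_jg_j(x).
$$
Comparison with $u=mQx^\circ$ shows that the optimum satisfies $\max_jg_j(x^*)\le\lambda nm^2N\le N/m$.

An $\epsilon$-optimal plan with row sums $\mathbf r$ gives $u=(\mathbf r-\mathbf a)/\lambda$ with $\frac\lambda2\|u-u^*\|^2\le\epsilon$. Thus $\|x-x^*\|\le1/m$, and
$$
\max_jg_j(x)\le\frac{N+2}m<\frac1{4N}.
$$
The claim now proves the theorem. ∎

## D Proof of Theorem 4

Add known independent uniform numbers from $[0,\epsilon/4]$ to the entries of $C$. The new oracle is simulated by shifting prices. Almost surely, two properties hold:

- for $i\ne i'$, the differences $C_{i'j}-C_{ij}$ are distinct across columns;
- at any price vector, fewer than $m$ columns have a tie, since $m$ tied columns would form a cycle on the rows and force a linear relation among the costs.

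A column can be read completely with $m$ calls.

We keep each column *read*, *fixed* or *open*. A fixed column is assigned to a row that receives all of its mass in every optimal plan. Let $\beta$ be the open mass at the start of a pass, and put $\gamma=n^{-1/4}/(8m^3)$.

**Sampling.** Read every open column of mass above $\gamma\beta$. Sample $(m\Lambda)^{O(1)}\sqrt n$ of the remaining open columns in proportion to mass. Read their costs and give the draws equal weights, with the same total mass as these open columns.

Intersections of $m$ halfspaces in $\mathbb R^m$ have VC dimension $O(m^2\log2m)$. By the uniform sampling bound [24], with probability $1-e^{-C\Lambda}$ for any fixed $C$, every such set of cost vectors has sampled mass within $\gamma\beta$ of its open mass.

Solve the problem in which the sample replaces the open columns, and let $\hat u$ be its optimal price. Define a plan $\hat T$ by keeping this solution on read and fixed columns and sending each open column to a cheapest row at $\hat u$. Untied columns contribute error at most $\gamma\beta$ per row. Tied columns have open mass at most $m\gamma\beta$ and sampled mass at most $2m\gamma\beta$. Hence
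$$
\|\hat T\mathbf 1-\mathbf a-\lambda\hat u\|_1\le\eta:=4m\gamma\beta.
$$

**Few columns move.** Let $T^*$ be optimal and put $h=u^*-\hat u$. Fix a row $i$ and let $S=\{i':h_{i'}\ge h_i\}$.

If a nonfixed column has mass outside $S$ in $\hat T$, then it has none inside $S$ in $T^*$. Thus no column increases its mass in $S$. The total decrease is at most both
$$
\eta-\lambda\sum_{i'\in S}h_{i'}\qquad\text{and}\qquad\eta+\lambda\sum_{i'\notin S}h_{i'}.
$$
The first bound is at most $\eta$ if $h_i\ge0$, and the second is at most $\eta$ otherwise.

For an open column $j$ sent to $i$, define its margin to $i'\ne i$ as $C_{i'j}+\hat u_{i'}-C_{ij}-\hat u_i$. If this margin is below $h_i-h_{i'}$, then at $u^*$ the row $i'$ is strictly cheaper than every row of $S$. The column then leaves $S$ entirely. Such columns therefore have total mass at most $\eta$.

**Pruning.** Among sampled columns whose unique cheapest row is $i$, let $\theta_{ii'}$ be the smallest threshold for which margins to $i'$ at most $\theta_{ii'}$ have sampled mass above $\eta+\gamma\beta$. Put $\theta_{ii'}=\infty$ if there is none. For a finite threshold, the corresponding open mass exceeds $\eta$. The preceding paragraph then gives
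$$
h_i-h_{i'}\le\theta_{ii'}.
$$
A column whose margins all exceed their thresholds can therefore be fixed to $i$.

One call finds the row $i$ of a column. If its thresholds are finite, a second call, with the price of each $i'\ne i$ lowered by $\theta_{ii'}$, tests all margins at once. Equality with a threshold occurs only for sampled columns, which we now mark as read.

For each pair $(i,i')$, the untied columns with margin below the threshold have mass at most $\eta+2\gamma\beta$. The mass that stays open is thus at most
$$
m^2(\eta+2\gamma\beta)+m\gamma\beta\le8m^3\gamma\beta=n^{-1/4}\beta.
$$

A pass costs $O(n)+(m\Lambda)^{O(1)}$ calls. After $O(1+\log(1/(\lambda\epsilon))/\log n)$ passes, we have $\beta\le\lambda\epsilon/8$. Assign each remaining open column to any oracle answer, and solve the rest explicitly. This loses at most $4\beta/\lambda\le\epsilon/2$, and the perturbation loses at most $\epsilon/4$. ∎

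## References

[1] G. Peyré and M. Cuturi. Computational optimal transport. *Foundations and Trends in Machine Learning*, 2019.

[2] M. Blondel, V. Seguy and A. Rolet. Smooth and sparse optimal transport. *AISTATS*, 2018.

[3] T. Fukunaga and H. Kasai. Fast block-coordinate Frank-Wolfe algorithm for semi-relaxed optimal transport. arXiv:2103.05857, 2021.

[4] S. Lacoste-Julien, M. Jaggi, M. Schmidt and P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. *ICML*, 2013.

[5] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[6] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

[7] N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali. Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis*, 2017.

[8] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

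[9] B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret and F. Bach. Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints. arXiv:2602.06637, 2026.

[10] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022.

[11] Y. T. Lee and A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[12] A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 2006.

[13] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[14] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*, 2021.

[15] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

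[16] N. Nisan. The demand query model for bipartite matching. *SODA*, 2021.

[17] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay and D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. *FOCS*, 2022.

[18] T. Tokuyama and J. Nakano. Geometric algorithms for the minimum cost assignment problem. *Random Structures & Algorithms*, 1995.

[19] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[20] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[21] M. Gromov and V. Milman. A topological application of the isoperimetric inequality. *American Journal of Mathematics*, 1983.

[22] S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory*, 2011.

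[23] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

[24] Y. Li, P. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 2001.
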